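\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nxt}{next}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\Dec}{Dec}

\begin{document}
\title{\bf\Large The complexity of stationary points in robust principal component analysis and matrix completion}
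\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-rank models for robust principal component analysis (RPCA) and matrix completion are NP-hard, so algorithms for them seek a stationary point that is no worse than the initial point. We prove that finding such a point to high accuracy is PLS-complete, that is, as hard as any polynomial local search problem. This holds for least-squares matrix completion in every fixed rank, including rank one, with data in $\{-1,0,1\}$ and at most one missing entry per column. It also holds for fully observed RPCA with rank and $\ell_0$ regularization. Hardness persists when the initial sublevel set is compact and satisfies a Polyak--{\L}ojasiewicz inequality, so that all its stationary points are global minimizers. On such instances every descent path to a minimizer can be exponentially long, and predicting its endpoint is PSPACE-hard. The proofs rest on an exact simulation of polynomial equations by rank-one completion, which also shows that best rank-one completion is complete for the existential theory of the reals.
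\end{abstract}

\section{Introduction}
Robust principal component analysis (RPCA) fits a low-rank matrix to data in which some entries are missing and others are grossly wrong. Let $M\in\R^{m\times n}$ be observed on an index set $\varOmega$, let $\mathcal P_\varOmega$ set all other entries to zero, and put $f(Z):=\frac12\|\mathcal P_\varOmega(Z-M)\|_F^2$. Given a rank bound $d$ and parameters $\lambda,\beta>0$, the rank and $\ell_0$ regularized model with squared loss is
\begin{equation}\tag{L}\label{L}
\min_{Z,S:\ \rank(Z)\le d}\ F_0(Z,S):=f(Z+S)+2\lambda\rank(Z)+\beta\|S\|_0 .
\end{equation}
Dropping the outliers and the penalties leaves least-squares matrix completion,
\begin{equation}\tag{MC}\label{MC}
\min_{Z:\ \rank(Z)\le d}\ f(Z).
\end{equation}

In computations one writes $Z=XY^\T$, where $X$ and $Y$ have $d$ columns. Li, Bian and Toh \cite{LBT} study the factorized model
\begin{equation}\tag{FB}\label{FB}
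\min_{X,Y,S:\ \|X_i\|,\|Y_i\|\le\tau\ \forall i}\ F(X,Y,S):=f(XY^\T+S)+\lambda\big(\mathrm{nnzc}(X)+\mathrm{nnzc}(Y)\big)+\beta\|S\|_0,
\end{equation}
where $\mathrm{nnzc}$ counts nonzero columns. For $\tau=\infty$ they match its global minimizers and stationary points with those of (\ref{L}). They also construct equivalent continuous relaxations and a descent method, JA-PG, whose accumulation points are stationary. For an adaptive variant they obtain a sublinear rate.
\medskip

This approach is typical of the field: global minimization is intractable, so one asks for a stationary point instead. Stationarity alone says little, because the origin is always stationary for (\ref{L}) and (\ref{FB}). What a descent method delivers is a stationary point \emph{whose objective value does not exceed that of the initial point}. Under statistical assumptions such points are global minimizers and can be found quickly \cite{SL}, and linear rates follow from Kurdyka--{\L}ojasiewicz exponents in several factorization models \cite{JO}. This raises two questions. Can some algorithm find such a point in general, in time polynomial in the number of accurate digits? Can it do so at least when the initial sublevel set has no spurious stationary point?
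\medskip

The known hardness results for these models concern global optimization. Gillis and Glineur \cite{GG} proved that (\ref{MC}) is NP-hard for $d=1$. General low-rank optimization is complete for the existential theory of the reals, $\exists\R$ \cite{BCP}. Stationary points have been studied for broader classes of functions. Fearnley, Goldberg, Hollender and Savani \cite{FGHS} showed that finding an arbitrary approximate KKT point of a smooth function on a bounded polytope is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$. The same is true for explicit polynomials of degree five \cite{BR} and of degree two \cite{FGHS2}. Completeness for the presumably larger class PLS \cite{JPY} was obtained by Hollender and Zampetakis \cite{HZ} for stationary points on unbounded domains, and in \cite{KP} for second-order stationary points. In those two works the objective is a general smooth function described by a program. To our knowledge, no such classification has been published for (\ref{L}) or (\ref{MC}).
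\medskip

We answer both questions in the negative, unless all problems in PLS can be solved in polynomial time. Call an instance of (\ref{MC}) \emph{elementary} if its observed entries lie in $\{-1,0,1\}$ and each column has at most one missing entry. Our results are the following.
\begin{itemize}
\item[(i)] For every fixed $d\ge1$, finding an $\varepsilon$-stationary point of (\ref{MC}) no worse than a given point is PLS-complete. It is hard on elementary instances whose initial sublevel set is compact and satisfies a Polyak--{\L}ojasiewicz (PL) inequality (Theorem \ref{thm:mc}). For $d=1$, even a small constant relative error in the minimizer is hard to achieve on such instances (Corollary \ref{cor:rel}).
\item[(ii)] The same task is PLS-complete for (\ref{L}), already with $d=1$ and fully observed data in $\{-1,0,1,10\}$ (Theorem \ref{thm:rpca}).
\item[(iii)] On these instances every accumulation point of JA-PG is a global minimizer, but locating it is PSPACE-hard. Without any complexity assumption, every descent path to a minimizer can be exponentially long (Section \ref{sec:alg}).
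\item[(iv)] Elementary instances simulate polynomial equations exactly (Theorem \ref{thm:sim}). In particular, (\ref{MC}) is $\exists\R$-complete in rank one (Corollary \ref{cor:etr}), which settles the exact complexity of the problem shown to be NP-hard in \cite{GG}.
\end{itemize}

The bound of one missing entry per column is optimal, since a singular value decomposition solves (\ref{MC}) when nothing is missing. The results concern worst-case data with nonzero optimal loss. In our instances the accuracy $\varepsilon$, the PL constant and the initial optimality gap are exponentially small. Thus the difficulty lies in locating the matrix, and not in approximating the optimal value.

Several devices in the proofs are borrowed. Eliminating one factor is variable projection \cite{GP}. Replacing products by reciprocals follows \cite{AAM}, and two registers that take turns are familiar from reductions for local search \cite{SY}. The new ingredients are a way to turn a missing entry into an exact quadratic constraint, and a smooth clock that drives the registers without creating critical points.
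\medskip

Section \ref{sec:pre} defines the search problems and records their basic properties. Section \ref{sec:sim} builds the completion problem for a polynomial equation. Section \ref{sec:hard} proves PLS-completeness, Section \ref{sec:alg} treats descent algorithms, and Section \ref{sec:con} concludes.
\medskip

\textbf{Notations:} We write $[n]:=\{1,\dots,n\}$ and $y_+:=\max\{y,0\}$. The Euclidean norm is $\|\cdot\|$, the coordinate vectors are $\mathbf e_i$, and $\B$ is the closed unit ball of $\R^k$. The $j$-th column of $Z$ is $Z_j$, and $U_Z,V_Z$ are orthonormal bases of its column and row spaces. The restriction of $x$ to an index set $T$ is $x_T$. Unobserved entries of a data matrix are set to zero. Rational inputs are encoded in binary, and $d$ is fixed throughout.

\section{Search problems and properties of problems (\ref{L}) and (\ref{MC})}\label{sec:pre}
An instance of \emph{local search} consists of Boolean circuits $\nxt:\{0,1\}^\nu\to\{0,1\}^\nu$ and $\cost:\{0,1\}^\nu\to[2^\nu]$. A string $v$ is \emph{terminal} if $\cost(\nxt(v))\ge\cost(v)$. The class PLS consists of the total search problems that reduce in polynomial time to finding a terminal string \cite{JPY,FGHS}. After modifying the first circuit, we always assume that $\nxt(v)=v$ for terminal $v$.

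\begin{definition}\label{def:stat}
With $G=\nabla f(Z)$ in the first formula and $G=\nabla f(Z+S)$ in the second, put
\[
\cR(Z):=\max\{\|U_Z^\T G\|_F,\|GV_Z\|_F\},\qquad
\cR(Z,S):=\max\{\|U_Z^\T G\|_F,\|GV_Z\|_F,\|\mathcal P_{\mathrm{supp}(S)}G\|_F\}.
\]
The \emph{stationarity problem} for (\ref{MC}) or (\ref{L}) takes rational data, a rational feasible initial point and a rational $\varepsilon>0$. It asks for a rational feasible point with $\cR\le\varepsilon$ whose objective value is at most the initial one.
\end{definition}

We call a point stationary if $\cR=0$. For (\ref{L}) this is the notion used in \cite{LBT}. We begin with the upper bound on the complexity.

\begin{proposition}\label{prop:pls}
The stationarity problems for (\ref{MC}) and (\ref{L}) belong to PLS.
\end{proposition}
\begin{proof}
Consider (\ref{MC}) with initial point $Z^0$ of rank $d_0$. Let $E$ be either of the matrices $U_ZU_Z^\T G$ and $GV_ZV_Z^\T$, which are rational and computable in polynomial time. Since $\langle G,E\rangle=\|E\|_F^2$,
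\begin{equation}\label{eq:step}
\rank(Z-E)\le\rank(Z),\qquad f(Z-E)\le f(Z)-\tfrac12\|E\|_F^2 .
\end{equation}
Take as states $Z^0$ and the products $Z=XY^\T$ that satisfy
\begin{equation}\label{eq:state}
f(Z)+\tfrac\varepsilon4\|Z-Z^0\|_F\le f(Z^0),
\end{equation}
where $X,Y$ have $d_0$ columns and entries in $2^{-b}\mathbb Z\cap[-2^b,2^b]$. Suppose that a state has $\cR(Z)>\varepsilon$, and choose $E$ with $\|E\|_F>\varepsilon$. By (\ref{eq:step}), $Z-E$ satisfies (\ref{eq:state}) with slack $\varepsilon^2/4$. In particular its norm is at most $\|Z^0\|_F+4f(Z^0)/\varepsilon$.

Gaussian elimination with complete pivoting factorizes $Z-E$ with entries bounded by $2^d\max\{1,\|Z-E\|_F\}$. For a suitable polynomial $b$, rounding these factors gives a state of value at most $f(Z)-\varepsilon^2/8$, which we take as the successor. Give each state the cost $1+\lfloor8f/\varepsilon^2\rfloor$. Give invalid encodings a larger cost and the successor $Z^0$. Every terminal string then solves the problem.

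For (\ref{L}), delete $\mathrm{supp}(S^0)$ from $\varOmega$, find $Z$ as above, and set $S=\mathcal P_{\varOmega\cap\mathrm{supp}(S^0)}(M-Z)$. None of the three terms of $F_0$ increases, and $\cR(Z,S)\le\varepsilon$.
\end{proof}

\begin{remark}
The search above stops after $O(1+f(Z^0)/\varepsilon^2)$ steps. Hence inverse polynomial accuracy is easy when $f(Z^0)$ is polynomially bounded. By (\ref{eq:step}), a feasible point within $\varepsilon^2/2$ of the optimal value has $\cR\le\varepsilon$. So for fully observed (\ref{MC}), either $Z^0$ or an accurate truncated singular value decomposition is a solution.
\end{remark}

Next we describe which functions arise from rank-one completion. For an instance with data $M$, define
\[
\Gamma(x):=\min_y\|\mathcal P_\varOmega(xy^\T-M)\|_F^2 .
\]
This function is invariant under nonzero scaling. It is upper semicontinuous, being an infimum of continuous functions.

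\begin{proposition}\label{prop:ray}
Let $T$ be a set of rows, $A$ a symmetric integer matrix indexed by $T$, and $c\ge\max_i\sum_l|A_{il}|$ an integer. There are $O(c|T|)$ columns, observed exactly on $T$ and each of the form $\mathbf e_i$ or $\mathbf e_i\pm\mathbf e_l$, whose squared norms sum to $\mathrm{tr}(cI-A)$ and whose contribution to $\Gamma(x)$ is
\[
\mathrm{tr}(cI-A)-c+\frac{x_T^\T Ax_T}{\|x_T\|^2}\qquad\text{whenever }x_T\ne0 .
\]
Increasing $c$ by one adds one copy of each $\mathbf e_i$, $i\in T$.
\end{proposition}
\begin{proof}
For $i<l$ take $|A_{il}|$ copies of $\mathbf e_i-\mathrm{sign}(A_{il})\mathbf e_l$. For each $i$ take $c-A_{ii}-\sum_{l\ne i}|A_{il}|$ copies of $\mathbf e_i$. These columns $M_j$ satisfy $\sum_jM_jM_j^\T=cI-A$, and column $j$ contributes $\|M_j\|^2-\langle M_j,x_T\rangle^2/\|x_T\|^2$.
\end{proof}

To pass from rank one to rank $d$, put $\Theta:=\|M\|_F^2$ and append $d-1$ fully observed zero rows. For each new row, append $4\Theta+4$ fully observed columns equal to its coordinate vector. For a $d$-dimensional subspace $\cX$, let $\Gamma_d(\cX)$ be the least value of $2f(Z)$ in the enlarged instance, over matrices $Z$ with columns in $\cX$. For $x\ne0$ and a matrix $W$ with $W^\T x=0$, let $\cX(x,W)$ be the column space of $\left(\begin{smallmatrix}x&W\\0&I_{d-1}\end{smallmatrix}\right)$.

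\begin{proposition}\label{prop:pad}
If $\Gamma_d(\cX)<\Theta+1$, then $\cX=\cX(x,W)$ with $\|W\|_F\le1$. For every subspace of this form,
\[
\Gamma_d(\cX(x,W))\ge\Gamma(x)+\|W\|_F^2,
\]
with equality when $W=0$.
\end{proposition}
\begin{proof}
Let $\vartheta$ be the sum of the squared distances from the new coordinate vectors to $\cX$. The new columns contribute $(4\Theta+4)\vartheta$, so the hypothesis gives $\vartheta<1/4$. The projection of $\cX$ to the new coordinates is therefore onto, and $\cX=\cX(x,W)$. In terms of the singular values of $W$ we have $\vartheta=\sum_i\sigma_i^2/(1+\sigma_i^2)$. Hence $\vartheta<1/4$ implies $\|W\|_F\le1$, and $\|W\|_F\le1$ implies $\vartheta\ge\|W\|_F^2/2$.

For an old column $M_j$ observed on $T$ and any coefficients $y,c$, the triangle and Cauchy--Schwarz inequalities give
\[
\mathrm{dist}(M_j,\R x_T)^2\le(1+\|W\|_F^2)\big(\|M_j-yx_T-(Wc)_T\|^2+\|c\|^2\big).
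\]
So the old columns contribute at least $\Gamma(x)/(1+\|W\|_F^2)\ge\Gamma(x)-\Theta\|W\|_F^2$. Adding the two contributions proves the inequality. The case $W=0$ is immediate.
\end{proof}

\section{Equivalent completion problems for polynomial equations}\label{sec:sim}
In this section we represent an equation $\phi(u)=0$ by an elementary instance of (\ref{MC}). An \emph{arithmetic circuit} is a list of gates. Each gate is an input $u_i$, the constant $1/2$, or the sum, difference or product of two earlier gates. The circuit is \emph{bounded} if all gates take values in $[-1,1]$ for $u\in\B$.

\begin{remark}\label{rem:scale}
If the gates of a circuit for $\phi$ are bounded on $\B$ by $B=2^b$, $b\ge1$, then $\phi/B$ has a bounded circuit that is $O(b)$ times larger. Indeed, store each gate divided by $B$, and double $b$ times after every product.
\end{remark}

We are given a bounded circuit for $\phi$ and rationals $0<\zeta\le\eta\le1$. Put $\cV:=\{u\in\B:|\phi(u)|\le\eta\}$.

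\begin{assumption}\label{ass}
\emph{(i)} $\cV\subseteq\frac12\B$.\qquad \emph{(ii)} $\|\nabla\phi(u)\|\ge\zeta$ for all $u\in\cV$.
\end{assumption}

Let $\varsigma\ge k$ be the length of this input, which we may pad to exceed any fixed constant. We write $a\lesssim b$ or $a=O_*(b)$ if $|a|\le2^{\varsigma^{c_0}}b$ for some $c_0$ depending only on $d$. In particular $1/\zeta\lesssim1$.

\subsection{Construction of the instance}
Append to the circuit $\lceil c_1\log_2\varsigma\rceil$ successive squarings of $1/2$. They produce a number $\delta\le2^{-\varsigma^{c_1}}$ of polynomial bit length. Append also the product $\delta\phi$. At most $\varsigma$ gates have been added, so the exponents $c_0$ below do not depend on $c_1$. We choose the constant $c_1$ last, large enough that each of the finitely many terms $O_*(\delta)$ below is as small as required.

For $y,y'\in[-1,1]$ we have
\[
y=\frac1{1/(2+y)}-2,\qquad y^2=4-\frac4{\frac1{2+y}+\frac1{2-y}},\qquad yy'=\Big(\frac{y+y'}2\Big)^2-\Big(\frac{y-y'}2\Big)^2 .
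\]
Apply the first identity to each sum or difference and the other two to each product. The circuit becomes a recursion
\begin{equation}\label{eq:rec}
z_g=1/\ell_g(u,z_1,\dots,z_{g-1}),\qquad g\in[\bar g],\quad\bar g=O(\varsigma),
\end{equation}
with affine forms $\ell_g$ whose values lie in $[1/3,3]$ for $u\in\B$. Two further affine forms $\ell_\star$ and $\ell_\circ$ take the values $\delta$ and $\delta\phi(u)$. The coefficients of each form lie in $\frac14\mathbb Z$, and their absolute values sum to at most $20$.

Put $\rho:=100\bar g$ and $\kappa:=\rho^2$. Introduce the vector $z=(z_0,s,w,z_1,\dots,z_{\bar g})$, with $z_0,s\in\R$ and $w\in\R^k$. Regard all the forms as linear in $z$, by replacing $1$ with $z_0$ and $u$ with $w/\rho$. Let $\cL z$ be the vector that lists each coordinate of $z$ twice and each of the forms
\begin{equation}\label{eq:forms}
z_0,\qquad\ell_\star,\qquad\frac\kappa{\kappa+1}(z_g+\ell_g),\qquad\frac\kappa{\kappa-1}(z_g-\ell_g)\qquad(g\in[\bar g])
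\end{equation}
three times. Thus the coordinates of $(z,\cL z)$ come in equal triples, a property needed only for Theorem \ref{thm:rpca}.

The rows of the rank-one instance are the coordinates of $x=(z,p)$, where $p$ has the same length as $\cL z$. Select one coordinate of $p$ for each form in (\ref{eq:forms}), and call these $p_0,p_\star,p_g^+,p_g^-$. Only these rows will have missing entries. Define $N:=\|x\|^2$, $\bar N:=\|z\|^2+\|\cL z\|^2$ and
\[
q_0(z):=\kappa z_0^2-\bar N,\qquad q_g(z):=4\kappa\big(\kappa z_g\ell_g(z)-\bar N\big)\quad(g\in[\bar g]).
\]
When $z_0=1$, these forms all vanish exactly if $\bar N=\kappa$ and (\ref{eq:rec}) holds. For a positive integer $K$, let
\begin{equation}\label{eq:Psi}
\begin{split}
\Psi(x):={}&K\frac{\|p-\cL z\|^2}N+q_0(z)\Big(\frac{\kappa-1}{N-p_0^2}-\frac\kappa N\Big)
+\sum_{g=1}^{\bar g}q_g(z)\Big(\frac{(\kappa-1)^2}{N-(p_g^+)^2}-\frac{(\kappa+1)^2}{N-(p_g^-)^2}\Big)\\
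&+\ell_\circ(z)^2\Big(\frac1{N-p_\star^2}-\frac1N\Big).
\end{split}
\end{equation}
The last term equals $r(x)^2$, where
\[
r(x):=\frac{\ell_\circ(z)\,p_\star}{\sqrt{N(N-p_\star^2)}} .
\]
The brackets multiplying the $q_g$ are chosen to be positive multiples of $q_g$ when $p=\cL z$. As a result, a sum of Rayleigh quotients behaves like a sum of squared quadratic constraints.

\begin{proposition}\label{prop:low}
There is an integer $P=\varsigma^{O(1)}$, independent of $K$, such that every unit vector $x$ at which $\Psi$ is defined satisfies
\[
\Psi(x)-r(x)^2\ge(K-P)\|p-\cL z\|^2+\tfrac12\sum_{g=0}^{\bar g}q_g(z)^2 .
\]
\end{proposition}
\begin{proof}
The bracket multiplying $q_g$ equals $Q_g(x)/D_g(x)$, where $D_g$ is the product of its two denominators and
\[
Q_0=\kappa p_0^2-N,\qquad Q_g=(\kappa+1)^2(p_g^+)^2-(\kappa-1)^2(p_g^-)^2-4\kappa N .
\]
Substituting (\ref{eq:forms}) shows that $Q_g(z,\cL z)=q_g(z)$. With $\Delta:=\|p-\cL z\|$, it follows that $|Q_g-q_g|\le\varsigma^{O(1)}\Delta$.

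Suppose that $\Delta\le1/2$. Then $\|z\|\ge1/(2+2\|\cL\|)$ and $\|z\|^4\le D_g\le1$. Since $q_gQ_g\ge\frac12q_g^2-\frac12(Q_g-q_g)^2$, we obtain
\[
q_gQ_g/D_g\ge\tfrac12q_g^2-\varsigma^{O(1)}\Delta^2 .
\]
If $\Delta>1/2$, the same inequality holds because $q_g^2$ and $|q_gQ_g/D_g|$ are both $\varsigma^{O(1)}$. For the latter, note that $|q_g(z)|\le\varsigma^{O(1)}\|z\|^2$ and that each denominator in (\ref{eq:Psi}) is at least $\|z\|^2$. Summing over $g$ completes the proof.
\end{proof}

Let $\mu:=32\kappa(\kappa^2-1)^2$. Then $\mu\Psi$ is a sum of quotients $x_T^\T Ax_T/\|x_T\|^2$ with polynomially bounded symmetric integer matrices $A$, and each $T$ omits at most one row. Proposition \ref{prop:ray} yields an elementary instance of polynomial size with
\[
\Gamma=\Gamma_0+\mu\Psi\quad\text{wherever $\Psi$ is defined,}
\]
for an integer $\Gamma_0\le\Theta$. The number $n_1$ of columns with a missing entry does not depend on $K$, so we may set $K:=P+600(n_1+1)$. By Proposition \ref{prop:low} and upper semicontinuity, every unit vector satisfies
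\begin{equation}\label{eq:Gam}
\Gamma(x)\ge\Gamma_0+600(n_1+1)\|p-\cL z\|^2 .
\end{equation}

By increasing $c$ in Proposition \ref{prop:ray}, we also arrange that $(25k\rho)^2$ fully observed columns equal the coordinate vector of row $z_0$. Let $\pi(Z)\in\R^k$ be $\rho$ times the average of the $w$-blocks of these columns of $Z$. The linear map $\pi$ has norm $1/(25k)$. Finally, enlarge the instance as in Proposition \ref{prop:pad} and define
\[
f_*:=\frac{\Gamma_0}2,\qquad\omega:=\frac\mu2\Big(\frac{3\eta\delta^2}{4\kappa}\Big)^2,\qquad\cK:=\{Z:\rank(Z)\le d,\ f(Z)\le f_*+\omega\}.
\]
The whole construction takes polynomial time.

\subsection{Global minimizers and stationary points}
\begin{theorem}\label{thm:sim}
Under Assumption \ref{ass} (i), the instance has the following properties.
\begin{itemize}
\item[(i)] $f\ge f_*$ on all matrices of rank at most $d$. The set $\cK$ is compact, its elements have rank $d$ and norm $\varsigma^{O(1)}$, and $\pi(\cK)\subseteq\cV$.
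\item[(ii)] $\{Z\in\cK:f(Z)=f_*\}$ is a disjoint union of two compact sets. Each is mapped by $\pi$ homeomorphically onto $\{u\in\B:\phi(u)=0\}$.
\item[(iii)] Given a rational $u^0\in\B$ with $|\phi(u^0)|\le\eta/2$, one can compute in polynomial time a rational $Z^0\in\cK$ with $\|\pi(Z^0)-u^0\|\le\delta$.
\item[(iv)] If Assumption \ref{ass} (ii) also holds, then every $Z\in\cK$ satisfies
\begin{equation}\label{eq:PL}
f(Z)-f_*\le\delta^{-5}\cR(Z)^2,
\end{equation}
and $\cR(Z)\le\delta^6$ implies $|\phi(\pi(Z))|\le\zeta$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) The bound $f\ge f_*$ follows from Proposition \ref{prop:pad} and (\ref{eq:Gam}). Let $Z\in\cK$, and let $\cX$ be a $d$-dimensional subspace containing its columns. The same two results give $\cX=\cX(x,W)$ with $\|x\|=1$ and $\|p-\cL z\|+\|W\|_F\lesssim\delta^2$. Hence $z\ne0$ and $\Psi(x)$ is defined. If $\rank(Z)<d$, we could choose $\cX$ to contain the coordinate vector of row $p_0$. That vector would be $\pm x$, contradicting $z\neq0$. So $\rank(Z)=d$.

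Proposition \ref{prop:low} gives $q_0\lesssim\delta^2$, and thus $\kappa z_0^2=1+O_*(\delta^2)$. Rescale $x$ so that $z_0=1$. Subtract multiples of $x$ from the columns of $W$ to obtain a matrix $W'$ that vanishes in row $z_0$, and put $X:=\left(\begin{smallmatrix}x&W'\\0&I\end{smallmatrix}\right)$. Then $X$ contains a $d\times d$ identity matrix in fully observed rows. In the factorization $Z=XY^\T$, the matrix $Y^\T$ consists of these rows of $Z$, which are controlled by $f(Z)$. Therefore $X$, $Y$ and $Z$ have polynomial norms, and the closed set $\cK$ is compact.

Put $u:=w/\rho$, and collect the constraint violations in
\[
\xi:=\big(\xi_0,(\xi_g)_{g\in[\bar g]},\ p-\cL z,\ W'\big),\qquad\xi_0:=\bar N-\kappa,\qquad\xi_g:=z_g\ell_g-1 .
\]
Write $\Phi:=(\Gamma_d(\cX)-\Gamma_0)/\mu$ and $\cE:=\Phi-r^2$. Since $\xi_0=-q_0$ and $\kappa\xi_g=q_g/(4\kappa)-q_0$, Propositions \ref{prop:pad} and \ref{prop:low} give
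\begin{equation}\label{eq:xi}
\|\xi\|^2\lesssim\cE\le\Phi\le\frac2\mu\big(f(Z)-f_*\big)\le\Big(\frac{3\eta\delta^2}{4\kappa}\Big)^2 .
\end{equation}
Also $3\|w\|^2\le\bar N=\kappa+\xi_0$, so $u\in\B$.

For $u\in\B$ and $\|\xi\|\le\delta$, the recursion $z_g=(1+\xi_g)/\ell_g$ determines each $z_g$ as a smooth function of $(u,\xi)$. By induction on $g$, the values $z_g,\ell_g$ stay in $[1/4,4]$, and their derivatives of order at most three are $O_*(1)$. Comparing with $\xi=0$ and using $\|\xi\|\lesssim\delta^2$, we find
\begin{equation}\label{eq:val}
\ell_\circ=\delta\phi(u)+O_*(\delta^2),\qquad p_\star=\delta+O_*(\delta^2),\qquad N=\kappa+O_*(\delta^2).
\end{equation}
Consequently
\begin{equation}\label{eq:r}
r=\frac{\delta^2}\kappa\big(\phi(u)+O_*(\delta)\big).
\end{equation}
With (\ref{eq:xi}) this yields $|\phi(u)|\le\frac34\eta+O_*(\delta)$. So $u\in\cV$ and $\|u\|\le1/2$.

Each column used by $\pi$ is within $(2f(Z)-2f_*)^{1/2}$ of the orthogonal projection of its data column onto $\cX$. This projection is $(x,0)/N+O(\|W\|_F)$, and $N=\kappa+O_*(\|\xi\|)$. Hence
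\begin{equation}\label{eq:pi}
\|\pi(Z)-u\|\lesssim(f(Z)-f_*)^{1/2}\lesssim\delta^2 .
\end{equation}
As $\phi$ is $O_*(1)$-Lipschitz on $\B$, we conclude that $\pi(Z)\in\cV$.

(ii) We first show that $(u,\xi)$ and the sign of $s$ form a coordinate system. Let $\|u\|\le1/2$ and $\|\xi\|\le\delta$. The coordinates $w$ and $z_g$ are already determined. The squares of $z_0$, of the $z_g$ and of the forms (\ref{eq:forms}) sum to at most $105\bar g$. The equation $\bar N=\kappa+\xi_0$ therefore determines $s^2$, with
\[
3s^2\ge\kappa/4-315\bar g-1\ge\kappa/8 .
\]
For either sign of $s$, the matrix $X$ is thus a smooth function of $(u,\xi)$ on a neighbourhood of this set. Its restriction to the observed rows of any column has Gram matrix $\succeq I$. So $X$, $\Phi$, $r$ and $\cE$ have derivatives $O_*(1)$ up to order three. Propositions \ref{prop:pad} and \ref{prop:low} and formula (\ref{eq:Psi}) give
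\begin{equation}\label{eq:zero}
\cE(u,\xi)\ge0,\qquad\cE(u,0)=0,\qquad r(u,0)=\frac{\delta^2\phi(u)}{\sqrt{\kappa(\kappa-\delta^2)}} .
\end{equation}
Let $Y^*$ be the unique minimizer of $Y\mapsto f(XY^\T)$. By (\ref{eq:xi}) and (\ref{eq:zero}), $f(Z)=f_*$ holds exactly when $\xi=0$, $\phi(u)=0$ and $Y=Y^*$. In that case $\pi(Z)=u$ by (\ref{eq:pi}). The two signs of $s$ give the two sets.

(iii) Take $u=u^0$, $\xi=0$, $s>0$ and $Y=Y^*$. The resulting matrix has $\pi(Z)=u^0$, and $f(Z)\le f_*+\omega/2$ by (\ref{eq:zero}). Computing $X$ and $Y^*$ amplifies rounding errors by $O_*(1)$, so polynomially many bits suffice.

(iv) Fix $Z\in\cK$ with coordinates $(u,\xi)$, and put $\gamma:=\|\nabla\Phi(u,\xi)\|$. The remainders in (\ref{eq:val}) vanish identically at $\xi=0$, so their $u$-gradients are also $O_*(\delta^2)$. The product rule gives
\begin{equation}\label{eq:dr}
\nabla_ur=\frac{\delta^2}\kappa\big(\nabla\phi(u)+O_*(\delta)\big),\qquad\nabla_\xi r=O_*(\delta).
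\end{equation}
By (\ref{eq:zero}), both $\cE$ and $\nabla_\xi\cE$ vanish at $\xi=0$. Taylor expansion in $\xi$ then yields
\[
\cE\lesssim\|\xi\|^2,\qquad\langle\nabla_\xi\cE,\xi\rangle=2\cE+O_*(\|\xi\|^3),\qquad\nabla_u\cE=O_*(\|\xi\|^2).
\]
Pair $\nabla_\xi\Phi=\nabla_\xi\cE+2r\nabla_\xi r$ with $\xi$. By (\ref{eq:xi}) the cubic term can be absorbed, and we get $\|\xi\|\lesssim\gamma+\delta|r|$.

Next, (\ref{eq:dr}) and Assumption \ref{ass} (ii) give $\|\nabla_ur\|\ge\zeta\delta^2/(2\kappa)$. From $\nabla_u\Phi=\nabla_u\cE+2r\nabla_ur$ we obtain
\[
\delta^2|r|\lesssim\gamma+\|\xi\|^2\lesssim\gamma+\delta^2\|\xi\|\lesssim\gamma+\delta^3|r| .
\]
Absorbing the last term gives $|r|+\|\xi\|\lesssim\gamma/\delta^2$, and so $\Phi\lesssim\gamma^2/\delta^4$.

It remains to compare $\gamma$ with $\cR(Z)$. The columns of $X$ and $Y$ span the column and row spaces of $Z$, whence $\|G^\T X\|_F+\|GY\|_F\lesssim\cR(Z)$. The function $Y\mapsto f(XY^\T)$ is $1$-strongly convex, so
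\[
\|Y-Y^*\|_F\lesssim\cR(Z),\qquad f(Z)-f(XY^{*\T})\lesssim\cR(Z)^2 .
\]
The gradient of $\frac12\Gamma_d$ with respect to $X$ is $\nabla f(XY^{*\T})Y^*$, which differs from $GY$ by $O_*(\|Y-Y^*\|_F)$. Thus $\gamma\lesssim\cR(Z)$ and $f(Z)-f_*\lesssim\cR(Z)^2/\delta^4$, which proves (\ref{eq:PL}). Finally, if $\cR(Z)\le\delta^6$, then $r^2\lesssim\delta^7$. Equations (\ref{eq:r}) and (\ref{eq:pi}) give $|\phi(\pi(Z))|=O_*(\delta)\le\zeta$.
\end{proof}

Parts (i) and (ii) already classify global optimization.

\begin{corollary}\label{cor:etr}
For each $d\ge1$, deciding whether (\ref{MC}) has a feasible point of value at most a given rational number is $\exists\R$-complete, even for elementary instances.
\end{corollary}
\begin{proof}
Membership is clear. It is $\exists\R$-complete to decide whether integer polynomials $\phi_1,\dots,\phi_l$ of degree at most two have a common zero in the unit ball \cite{Sch}. Write $u=(u',u_k)$, and apply Remark \ref{rem:scale} to obtain a bounded circuit for
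\[
\phi(u)=\frac1B\Big(\sum_i\phi_i(4u')^2+(16\|u\|^2-1)^2\Big).
\]
Assumption \ref{ass} (i) holds with $\eta=\zeta=1/B$. By Theorem \ref{thm:sim}, the value $f_*$ is attained if and only if the common zero exists.
\end{proof}

\section{Complexity of stationary points}\label{sec:hard}
We now encode local search in a polynomial satisfying both parts of Assumption \ref{ass}. Its zeros will reveal terminal strings.

\subsection{An equation for local search}
Fix a local search instance and a nonterminal string $v^0$. Put $D:=2\nu+4$, $H:=2^{\nu+2}D$ and $C:=10^4H$. Let $h(v):=D\cost(v)$ for nonterminal $v$, and $h(v):=-4H$ for terminal $v$. Every nonterminal $v$ then satisfies
\begin{equation}\label{eq:h}
D\le h(v)\le H/4,\qquad h(\nxt(v))\le h(v)-D .
\end{equation}

We use the $C^1$ step function $\sigma(y):=2y_+^2-4(y-\frac12)_+^2+2(y-1)_+^2$. It equals $0$ for $y\le0$ and $1$ for $y\ge1$. On $[0,1]$ its derivative is $4\min\{y,1-y\}$.

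For $a\in\R^\nu$ let $\hat a_i:=\sigma(2a_i-\frac12)$. Write the Boolean circuits with NAND gates, replace NAND by $1-yy'$, and evaluate them at $\hat a$. This gives extensions $\mathsf n(a)\in[0,1]^\nu$ of $\nxt$ and $\mathsf h(a)\ge-4H$ of $h$. Define also
\[
\mathsf d(a):=\sum_i\big((1-\hat a_i)a_i^2+\hat a_i(a_i-1)^2\big)\ \ge\ \mathrm{dist}(a,\{0,1\}^\nu)^2 .
\]
If $v\in\{0,1\}^\nu$ and $\|a-v\|<1/4$, then $\mathsf n(a)=\nxt(v)$, $\mathsf h(a)=h(v)$ and $\mathsf d(a)=\|a-v\|^2$.

Our variables are two registers $a,b\in\R^\nu$ and a clock $t\in\R^2$. Put
\begin{gather*}
\chi:=\sigma(\tfrac12+2t_1),\qquad\alpha(t):=1+(C-1)\sigma(2t_2),\qquad\Pi:=C\big(\|a\|^2+\|b\|^2-2\nu\big)_+^2,\\
E(a,b,t):=\mathsf h(a)+C\,\mathsf d(a)+\alpha(t)\|b-\mathsf n(a)\|^2-t_2 .
\end{gather*}
Abbreviate $E=E(a,b,t)$ and $E'=E(b,a,-t)$, and define
\[
\psi(a,b,t):=\chi E+(1-\chi)E'+\Pi+C(\|t\|^2-1)^2 .
\]
The function $\psi$ is invariant under $(a,b,t)\mapsto(b,a,-t)$. During half a turn of the clock, $a$ holds a string and $b$ is drawn to its successor. The registers then exchange roles.

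To read off a string, let $\dec(a,b,t)$ be the coordinatewise rounding to $\{0,1\}^\nu$ of $b$ if $t_2\ge t_1$, and of $a$ otherwise.

\begin{proposition}\label{prop:clock}
Suppose that $\psi(a,b,t)\le2H$.
\begin{itemize}
\item[(i)] $\|(a,b,t)\|\le2\sqrt\nu$.
\item[(ii)] There is a string $v$ within $0.03$ of $a$ or $b$ such that $\dec$ takes values in $\{v,\nxt(v)\}$ on the closed ball of radius $1/10$ about $(a,b,t)$. If $\psi(a,b,t)\le1$, then $v$ is terminal.
\item[(iii)] If $\psi(a,b,t)\ge-2H$, then $\|\nabla\psi(a,b,t)\|>1/C$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Since $E,E'\ge-4H-\|t\|$, we have $\Pi+C(\|t\|^2-1)^2\le6H+\|t\|$. This excludes $\|t\|\ge2$, so the right side is at most $8H$. Hence $|\|t\|-1|\le0.03$ and $\|a\|^2+\|b\|^2\le2\nu+0.03$, which proves (i).

For later use, suppose that $E\le3H$. Then $C\mathsf d(a)+\alpha(t)\|b-\mathsf n(a)\|^2\le9H$. So there is a string $v$ with
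\begin{equation}\label{eq:near}
\|a-v\|\le0.03,\qquad\text{and}\qquad\|b-\nxt(v)\|\le0.03\ \text{ if }t_2\ge1/2 .
\end{equation}

(ii) One of $E,E'$ has positive weight in $\psi$ and is at most $\psi$. By symmetry assume that it is $E$. Then $t_1>-1/4$, and we take $v$ from (\ref{eq:near}).

If $\dec$ reads the first register at a point of the ball, it returns $v$. If it reads the second, then $t_2\ge t_1-0.15$. Together with $t_1>-1/4$ and $\|t\|\ge0.97$, this forces $t_2\ge1/2$, so it returns $\nxt(v)$. Finally, $\psi\le1$ gives $h(v)\le2.03<D$, and $v$ is terminal by (\ref{eq:h}).

(iii) Suppose that $\|\nabla\psi\|\le1/C$. The rotational derivative $\partial_{\rm rot}:=t_1\partial_{t_2}-t_2\partial_{t_1}$ then satisfies $|\partial_{\rm rot}\psi|\le2/C$.

We use the following observation twice. Assume that locally, as a function of $(a,b)$, $\psi$ is a constant plus $Q(y)+\Pi$. Here $y$ is the displacement from a point of $\{0,1\}^{2\nu}$, and $Q\ge\|\cdot\|^2$ is a quadratic form. Since $\Pi$ is convex and vanishes at $y=0$,
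\[
2\|y\|^2\le2Q+\Pi\le\langle\nabla_{(a,b)}\psi,y\rangle\le\|y\|/C .
\]
Therefore
\begin{equation}\label{eq:well}
\|y\|\le1/(2C),\qquad Q+\Pi\le1 .
\end{equation}
By symmetry there are two cases.

\emph{Case 1: $t_1\ge1/4$.} Here $\chi=1$, $\nabla\chi=0$ and $E\le2H$. Take $v$ from (\ref{eq:near}) and apply (\ref{eq:well}) with $y=(a-v,b-\nxt(v))$. As $|\partial_{\rm rot}\alpha|\le5C$, we get $\partial_{\rm rot}\psi\le5C\|y\|^2-t_1<-1/5$, a contradiction.

\emph{Case 2: $|t_1|<1/4$ and $t_2>0$.} Now $t_2\ge0.9$, so $\alpha(t)=C$ and $\alpha(-t)=1$ locally. With $\chi_1:=\partial_{t_1}\chi\in[0,4]$,
\begin{equation}\label{eq:rot}
-\partial_{\rm rot}\psi=t_2\chi_1(E-E')+(2\chi-1)t_1 .
\end{equation}
The last term is nonnegative, and it is at least $3/32$ when $|t_1|\ge1/8$. When $|t_1|\le1/8$ we have $\chi_1\ge2$. Thus (\ref{eq:rot}) forces $E-E'<1$. Since $\min\{E,E'\}\le2H$, it follows that $E\le3H$. Take $v$ from (\ref{eq:near}) and put $v':=\nxt(v)$. Locally,
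\begin{align*}
E&=h(v)+C\|a-v\|^2+C\|b-v'\|^2-t_2,\\
E'&=h(v')+C\|b-v'\|^2+\|a-\nxt(v')\|^2+t_2 .
\end{align*}
If $v$ were nonterminal, (\ref{eq:h}) would give $E-E'\ge D-2\nu-3=1$. So $v=v'$ is terminal.

Apply (\ref{eq:well}) with $y=(a-v,b-v)$. It gives $|E-E'|\le3$, so the $t$-gradient of $\chi E+(1-\chi)E'$ has norm at most $13$. The gradient of $C(\|t\|^2-1)^2$ then has norm at most $14$, and hence that term is at most $1$. We conclude that $\psi\le-4H+4<-2H$, contrary to the hypothesis.
\end{proof}

It remains to replace $\psi$ by a polynomial. Put $k:=2\nu+2$ and $R:=\lceil4\sqrt\nu\,\rceil$, and define $u^0$ by $Ru^0=(v^0,\nxt(v^0),(1,0))$.

\begin{proposition}\label{prop:poly}
In polynomial time one can find an integer $B\ge H$ and a bounded circuit for a polynomial $\phi$ such that
\begin{equation}\label{eq:app}
|B\phi(u)-\psi(Ru)|+\|B\nabla\phi(u)-R\nabla\psi(Ru)\|\le1/(2C)\qquad\text{for all }u\in\B .
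\end{equation}
With $\eta:=H/B$ and $\zeta:=1/(2CB)$, Assumption \ref{ass} holds and $|\phi(u^0)|\le\eta/2$.
\end{proposition}
\begin{proof}
Since $y_+^2=(y^2+y|y|)/2$, the function $\psi(Ru)$ is computed by polynomially many arithmetic gates and gates $y\mapsto y|y|$. On $\B$ all their values are bounded by $B_0/2$, where $B_0$ is a power of two of polynomial bit length.

Let $\theta_j$ be the $j$-th iterate of the Newton--Schulz map $\theta(y)=(3y-y^3)/2$. It is odd, and it maps $[0,1]$ to itself as an increasing concave function. For $0<y\le1$,
\[
\frac{1-\theta(y)}{\theta(y)}=\frac{1-y}y\cdot\frac{2-y-y^2}{3-y^2}\le\frac23\cdot\frac{1-y}y .
\]
Hence $y(1-\theta_j(y))\le(2/3)^j$. Concavity gives $y^2\theta_j'(y)\le2y(1-\theta_j(y/2))\le4(2/3)^j$. So $y^2\theta_j(y)$ approximates $y|y|$ on $[-1,1]$ within $6(2/3)^j$, in value and in derivative.

Replace every gate $y|y|$ by $y^2\theta_j(y/B_0)$. The original gate functions have $2$-Lipschitz gradients of size $O(B_0)$ for arguments in $[-B_0,B_0]$. By induction over the gates, the errors in values and gradients are at most $(2/3)^j$ times a factor exponential in a polynomial of the input length. For a large enough polynomial $j$, the arguments therefore stay in $[-B_0,B_0]$ and the total error is at most $1/(2C)$. All new gates are bounded by $O(B_0^2)$, so Remark \ref{rem:scale} gives (\ref{eq:app}).

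If $u\in\cV$, then $|\psi(Ru)|\le2H$. Assumption \ref{ass} now follows from Proposition \ref{prop:clock} (i) and (iii). Lastly, $\psi(Ru^0)=h(v^0)\in(0,H/4]$.
\end{proof}

\subsection{Matrix completion case}
\begin{theorem}\label{thm:mc}
For every $d\ge1$, the stationarity problem for (\ref{MC}) is PLS-complete. It is PLS-hard on elementary instances for which the set $\cK_0:=\{Z:\rank(Z)\le d,\ f(Z)\le f(Z^0)\}$ is compact and
\[
f(Z)-\min_{\rank(Z')\le d}f(Z')\le\delta^{-5}\cR(Z)^2\qquad\text{for all }Z\in\cK_0,
\]
where $\delta>0$ has polynomial bit length. On these instances it is also PLS-hard to find a matrix within Frobenius distance $1$ of a global minimizer.
\end{theorem}
\begin{proof}
Membership is Proposition \ref{prop:pls}. Given a local search instance, we may assume that $v^0=0$ is nonterminal. Apply Theorem \ref{thm:sim} to the polynomial of Proposition \ref{prop:poly}. Take $Z^0$ from part (iii) and put $\varepsilon:=\delta^6$.

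The set $\cK_0\subseteq\cK$ is compact and nonempty, so it contains a global minimizer. This minimizer is stationary by (\ref{eq:step}), and its value is $f_*$ by (\ref{eq:PL}). This proves the displayed inequality.

Define $\Dec(Z):=\dec(R\pi(Z))$, and note that $R\pi$ has norm at most $1/10$. By Theorem \ref{thm:sim} (i), (\ref{eq:app}) and Proposition \ref{prop:clock} (ii), each $Z\in\cK$ has a string $v$ such that
\begin{equation}\label{eq:dec}
\Dec(Z')\in\{v,\nxt(v)\}\qquad\text{whenever }\|Z'-Z\|_F\le1 .
\end{equation}
If $\cR(Z)\le\varepsilon$, then $|\phi(\pi(Z))|\le\zeta$, and so $\psi(R\pi(Z))\le1$. In that case $v=\nxt(v)$ is terminal. Thus $\Dec$ recovers a terminal string from any matrix within distance $1$ of an $\varepsilon$-stationary point of $\cK_0$.
\end{proof}

In rank one the distance can be replaced by a constant relative error.

\begin{corollary}\label{cor:rel}
There is an absolute constant $c>0$ such that, for $d=1$ and instances as in Theorem \ref{thm:mc}, it is PLS-hard to find $Z'$ with $\|Z'-Z^*\|_F\le c\|Z^*\|_F$ for some global minimizer $Z^*$.
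\end{corollary}
\begin{proof}
There are binary codes with polynomial-time encoding and polynomial-time correction of a constant fraction of errors \cite{Spi}. Transport the local search instance to the codewords of such a code. Send every other string to a fixed codeword, and give it a cost above all previous costs. The terminal strings are now exactly the encodings of the old ones. Apply the reduction to this instance.

By averaging, some column satisfies $Z^*_j\ne0$ and $\|Z'_j-Z^*_j\|\le c\|Z^*_j\|$. After normalization, $Z'_j$ is within $2c$ of $\pm x/\|x\|$, where $x$ is the vector attached to $Z^*$ in the proof of Theorem \ref{thm:sim}. Since $\|x\|=\rho$, the $w$-block of $x/\|x\|$ is $u=\pi(Z^*)$. We thus know $\pm Ru$ within $10c\sqrt\nu$.

By Proposition \ref{prop:clock} (ii), one register of $Ru$ is within $0.03$ of a terminal string. Rounding our estimate of it produces at most $100c^2\nu/0.47^2\le500c^2\nu$ errors, which the code corrects when $c$ is small. Trying all columns, both signs and both registers finds a terminal string.
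\end{proof}

\subsection{Robust principal component analysis case}
\begin{theorem}\label{thm:rpca}
The stationarity problem for (\ref{L}) with $d=1$ is PLS-complete. It is PLS-hard for $\lambda=1$, $\beta=2$ and fully observed data in $\{-1,0,1,10\}$, on instances whose initial sublevel set is compact and satisfies a PL inequality relative to the global minimum.
\end{theorem}
\begin{proof}
Start from the instance of Theorem \ref{thm:mc} with $d=1$, and keep the notation $f,\varOmega$ for it. Fill its $n_1$ missing entries with $10$ to obtain $M^o$. The objective of (\ref{L}) is
\[
F_0(Z,S)=\sum_j\Big(\tfrac12\|Z_j+S_j-M^o_j\|^2+2\|S_j\|_0\Big)+2\rank(Z).
\]
Let $S^0:=\mathcal P_{\varOmega^c}(M^o-Z^0)$, so that $F_0(Z^0,S^0)\le f(Z^0)+2n_1+2$. We claim that every feasible pair with $F_0(Z,S)\le f_*+\omega+2n_1+2$ has $\rank(Z)=1$ and $\mathrm{supp}(S)=\varOmega^c$.

Write $Z=xy^\T$ with $\|x\|=1$. Let $\gamma_j\in[0,1]$ be the contribution of column $j$ to $\frac12\Gamma(x)$. A column without a filled entry costs at least $\min\{\gamma_j,2\}=\gamma_j$. Hence $F_0\ge\frac12\Gamma(x)-n_1$, and (\ref{eq:Gam}) gives $\|p-\cL z\|\le1/10$. This excludes $Z=0$, for which $x$ could be the coordinate vector of row $p_0$. The coordinates of $(z,\cL z)$ come in equal triples. So after deleting any two coordinates of $x$, the remaining norm is at least $0.9/\sqrt3-0.1>0.4$.

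Consider a column $j$ whose entry $i$ was filled. There are three possibilities.
\begin{itemize}
\item If $\mathrm{supp}(S_j)=\{i\}$, it costs at least $\gamma_j+2$.
\item If $\|S_j\|_0\ge2$, it costs at least $4\ge\gamma_j+3$.
\item Otherwise $\mathrm{supp}(S_j)\subseteq\{l\}$ for some $l\ne i$. With row $l$ deleted, the distance from $\mathbf e_i$ to the line spanned by $x$ is at least $0.4$. The column then costs at least $\frac12(4-\sqrt2)^2>\gamma_j+2.3$.
\end{itemize}
Any other column costs at least $\gamma_j+1$ if $S_j\ne0$. A wrong support would therefore give $F_0\ge\frac12\Gamma(x)+2n_1+2.3$. As $\frac12\Gamma(x)\ge f_*$ and $\omega<0.3$, the claim follows.

Put $G:=Z+S-M^o$. On the initial sublevel set we now have
\begin{equation}\label{eq:F0}
F_0(Z,S)=f(Z)+\tfrac12\|\mathcal P_{\varOmega^c}G\|_F^2+2n_1+2,\qquad Z\in\cK_0,\qquad\cR(Z)\le2\cR(Z,S).
\end{equation}
This set is bounded, and it is closed by lower semicontinuity. The global minimum is $f_*+2n_1+2$, and (\ref{eq:PL}) gives $F_0(Z,S)-\min F_0\le(4\delta^{-5}+1)\cR(Z,S)^2$. A solution with accuracy $\delta^6/2$ solves the completion instance. Membership in PLS is Proposition \ref{prop:pls}.
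\end{proof}

\begin{remark}\label{rem:fb}
The hardness passes to the factorized model. Choose a polynomially bounded $\tau$ such that $Z^0$ has a feasible rational factorization and $\tau^2>\max_{Z\in\cK}\|Z\|_F$. Let $(x,y,S)$ be a stationary point of (\ref{FB}) that is no worse than the initial point. Since $F\ge F_0$, we have $xy^\T\in\cK_0$.

Stationarity means that $G$ vanishes on $\mathrm{supp}(S)$, $Gy=-\mu_1x$ and $G^\T x=-\mu_2y$, where $\mu_1,\mu_2$ are the multipliers of the two balls. One ball is inactive and $\mu_1\|x\|^2=\mu_2\|y\|^2$, so both multipliers vanish. Thus $(xy^\T,S)$ is stationary for (\ref{L}), hence globally optimal, and it is PLS-hard to approximate $xy^\T$ within distance $1$. This applies in particular to the strong stationary points of \cite{LBT}, which form a subset of the stationary points of (\ref{FB}).
\end{remark}

\section{Consequences for descent algorithms}\label{sec:alg}
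The preceding results apply to all algorithms. A method that moves through the sublevel set is further constrained: it must carry out the encoded local search step by step.

\begin{theorem}\label{thm:path}
Apply the reduction of Theorem \ref{thm:mc} with any nonterminal $v^0$. Suppose that iterating $\nxt$ from $v^0$ first reaches a terminal string $v^\infty$ after $T_0$ steps.
\begin{itemize}
\item[(i)] Let $Z^0,Z^1,\dots,Z^T\in\cK_0$ have consecutive distances at most $1$, and let $Z^T$ be within distance $1$ of a global minimizer. Then $T\ge T_0$ and $\Dec(Z^T)=v^\infty$.
\item[(ii)] For some $c>0$, there are arbitrarily large instances on which every curve in $\cK_0$ from $Z^0$ to a stationary point has length at least $2^{(mn)^c}$.
\item[(iii)] It is PSPACE-hard to find a matrix within distance $1$ of a stationary point in the connected component of $\cK_0$ containing $Z^0$.
\end{itemize}
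\end{theorem}
\begin{proof}
(i) Theorem \ref{thm:sim} (iii) gives $\Dec(Z^0)=v^0$. By (\ref{eq:dec}), two consecutive decoded strings are equal, or one is the successor of the other. They therefore lead to the same terminal string, and their numbers of remaining steps differ by at most one. The string $\Dec(Z^T)$ is terminal by the proof of Theorem \ref{thm:mc}.

(ii) Identify strings with integers. Take $\nxt(v)=(v-1)_+$, $\cost(v)=v+1$ and $v^0=2^\nu-1$. Then $T_0=2^\nu-1$ and $mn=\nu^{O(1)}$. Divide the curve into arcs of length at most $1$ and apply (i).

(iii) Let the strings encode configurations of a polynomial-space Turing machine together with a step counter. Let $\nxt$ perform one step and decrease the counter, and let $\cost$ be one plus the counter. Halted configurations and exhausted counters are fixed by $\nxt$. For a large enough initial counter, $v^\infty$ records whether the machine accepts.

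The set $\cK_0$ is compact and semialgebraic, so it has finitely many components, each compact and path connected. A minimizer of $f$ on the component of $Z^0$ is a local minimizer of (\ref{MC}), so a stationary point exists there. By (i) and (\ref{eq:dec}), every matrix within distance $1$ of such a point decodes to $v^\infty$.
\end{proof}

We apply this to JA-PG through two of its properties, proved in \cite[proof of Proposition 7, and Corollary 3]{LBT}. Each iteration decreases $F$ by at least $c_{\min}/2$ times the squared length of the step, where $c_{\min}>0$ is a parameter. Moreover, each accumulation point is stationary for (\ref{FB}).

\begin{corollary}
Fix $c_{\min}$, and run JA-PG from the initial point of a sufficiently large instance of Remark \ref{rem:fb}. The iterates are bounded, and every accumulation point gives a global minimizer of (\ref{L}). At least $T_0$ iterations are needed before the low-rank part is within distance $1$ of that of a global minimizer. Approximating the low-rank part of an accumulation point within distance $1$ is PSPACE-hard.
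\end{corollary}
\begin{proof}
Boundedness follows from (\ref{eq:F0}) and the ball constraints. Optimality follows from Remark \ref{rem:fb}. The total decrease of $F$ is at most $\omega$, so consecutive products differ by at most $2\tau\sqrt{2\omega/c_{\min}}\le1$. Theorem \ref{thm:path} (i) now gives the iteration bound. It also shows that the low-rank part of every accumulation point decodes to $v^\infty$. By (\ref{eq:dec}) the same holds within distance $1$, and the reduction in Theorem \ref{thm:path} (iii) applies.
\end{proof}

\section{Conclusions}\label{sec:con}
We determined the complexity of the task that descent methods perform for RPCA and matrix completion. Improving a given point to an accurate stationary point is PLS-complete, already in rank one and with data of constant size. Compactness of the sublevel set and the absence of spurious stationary points in it do not remove the difficulty. A polynomial-time guarantee therefore needs further information, such as a quantitative bound on the PL constant. Our construction does not control the landscape above the initial value, and it uses data that are not exactly of low rank. We leave open whether the same hardness holds for exactly completable data in a fixed rank, or for instances whose second-order stationary points are all globally optimal.

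\end{document}
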